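\documentclass[12pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Covariate Adaptive Randomization under Carryover:\\ The Sharp Trade-off between Balance and Shift}
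\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recent covariate adaptive randomization (CAR) procedures keep the covariate imbalance bounded and cause no shift in additional covariates, provided that the units are independent.
We determine when these two goals are compatible if covariates and outcomes may depend on earlier assignments.
Suppose that the influence of the past decays as $\psi(m)$ after $m$ steps.
We show that the minimax shift among procedures with imbalance $B$ is $n\psi(B^2)/B$, up to constants inside and outside $\psi$, whenever $\psi$ decays at most geometrically.
In particular, under geometric carryover every procedure with bounded imbalance has a shift of order $n$, even with equal allocation, and the least imbalance compatible with root-$n$ centering has order $\sqrt{\log n}$.
The rate is attained by a non-Markovian procedure that needs neither a model of the dynamics nor stationarity.
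Under this procedure, every short run of consecutive units has nearly the same law as under complete randomization.
For hidden Markov dynamics we also prove asymptotic normality with an explicit variance that is never inflated, and we give model-free confidence intervals.
\end{abstract}
\textbf{Keywords:} Covariate Adaptive Randomization, Shift Problem, Carryover, Minimax Rate, Non-Markovian

\section{Introduction}

Covariate adaptive randomization (CAR) assigns units one at a time while keeping chosen covariates balanced.
With assignments $T_t\in\{0,1\}$, targeted allocation ratio $\rho$ and covariate vectors $X_t$, balance is measured by $\Lambda_n=\sum_{t\le n}(T_t-\rho)X_t$.
Complete randomization leaves $\Lambda_n$ of order $\sqrt n$, whereas biased coins and minimization keep it bounded in probability (\cite{efron,pocock,huhu,ma}).

Balance can have a cost.
Liu, Hu and Ma (\cite{liu}) found that when $\rho\ne1/2$, minimization can make $\E\sum_{t\le n}(T_t-\rho)Y_t$ grow linearly for an additional covariate $Y$.
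This is the shift problem, and it biases treatment comparisons.
Fang and Ma (\cite{fangma}) traced it to the loss of symmetry between the arms.
They constructed an allocation function that removes the shift while keeping $\Lambda_n=O_P(1)$, and later extended it to response-adaptive targets (\cite{cbara}).
Zhang (\cite{zhang}) removed both shift and variance inflation with a polynomially growing imbalance.
Tao and Zhang (\cite{taozhang}) did so with bounded imbalance for discrete covariates.

All of this theory assumes that future units are independent of the past.
The assumption fails when patients share staff or beds, when one person is randomized repeatedly (\cite{klasnja}), and when a platform is switched between treatments over time (\cite{bojinov,huwager}).
Complete randomization has no shift in any of these settings.
A balancing procedure, however, chooses the present assignment by looking at past ones, and these may have affected the present unit.
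We ask how much balance can be had without a shift.

Section \ref{sec_framework} answers this question up to constants, in terms of the rate at which the experiment forgets its past.
Imbalance and shift can both be $o(\sqrt n)$ if and only if the past is eventually forgotten.
For geometric forgetting, the least imbalance that allows a shift of at most $\sqrt n$ has order $\sqrt{\log n}$.

Section \ref{sec_shift} gives the lower bound, which applies to every procedure.
It implies that all of the bounded-imbalance procedures above have a linear shift in one fixed, rapidly mixing Markov environment.
Thus the shift problem is not confined to unequal allocation.
We also show that a Markovian biased coin with imbalance $B$ has average shift at least of order $B^{-2}$ under one-step carryover, while the optimal order under geometric carryover is exponentially small in $B^2$.

Section \ref{sec_procedure} gives the matching procedure.
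Its starting point is the idea of Fang and Ma that a perturbation of complete randomization which is linear in a few coefficients leaves no trace when those coefficients have mean zero.
We apply this idea to the law of a whole stretch of the experiment.
Without symmetry or stationarity, the difficulty is to find coefficients that are bounded, have mean zero, and still balance covariates whose dynamics are unknown.
We obtain them by optional stopping.
Section \ref{sec_inference} shows that the variance reduction known for independent units (\cite{zhang,taozhang}) persists under carryover, and that valid inference needs no model.

Among other related works, the conflict between balance and predictability (\cite{blackwell,efron,smith}) corresponds to an environment that never forgets.
Online discrepancy algorithms (\cite{als,arbour,adenali}) allow arbitrary covariate sequences, but the sequence must not react to the assignments.
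Existing balancing designs under carryover balance across parallel units (\cite{zeng}) or across independent days (\cite{wen}), or they mirror a fixed schedule after a long delay (\cite{xiong}).
We are not aware of an earlier bound of the present kind for a single stream of covariates that react to treatment.
Our construction borrows the complex product of McLeish (\cite{mcleish}), an iteration of Kaczmarz type (\cite{kaczmarz}) and the queueing recursion of Lindley (\cite{lindley}).

Limitations are discussed in Section \ref{sec_discussion}, and all proofs are in the appendices.

\subsection*{Notation}

Write $W_t=T_t-\rho$ and $v=\rho(1-\rho)$.
The Euclidean norm is $\|\cdot\|$, the standard basis of $\mathbb R^d$ is $e_1,\dots,e_d$, and $\ii=\sqrt{-1}$.
The symbols $\Pp,\E$ refer to the procedure under study, and $\Pp_0,\E_0$ refer to complete randomization in the same environment.
Unless stated otherwise, $c$, $C$, $m_0$ and the constants in $O(\cdot)$ are positive and depend only on $\rho$, $d$ and the constants $\ell,\kappa$ of Assumption \ref{ass_excite}.

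\section{General Framework and the Main Result}
\label{sec_framework}

\subsection{General Framework}

Unit $t$ arrives with a state $S_t$ in a standard Borel space.
The experimenter sees the covariate vector $X_t=\phi(S_t)\in\mathbb R^d$, where $\|X_t\|\le1$, and then assigns $T_t$.
An additional covariate is any sequence $Y_t=f_t(S_t)$ with $|f_t|\le1$, for example a potential outcome of unit $t$.
Let $\F_0$ be a $\sigma$-field of information fixed before the experiment, and put
\[
\F_t=\F_0\vee\sigma(S_s,T_s:s\le t),\quad \G_t=\F_{t-1}\vee\sigma(S_t),\quad \Hh_t=\sigma(X_s,T_s:s\le t).
\]
An \emph{environment} specifies the law of $\F_0$ and the conditional law of each $S_t$ given $\F_{t-1}$.
A \emph{procedure} specifies $g_t=\Pp(T_t=1\mid\G_t)$ as a function of $X_t$ and $(X_s,T_s)_{s<t}$.
Auxiliary randomization is covered, since it can be integrated out.
Complete randomization is $g_t\equiv\rho$.

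Following \cite{fangma}, the \emph{shift} on $Y$ is $\E\sum_{t\le n}W_tY_t$.
If $Y_t(1)$ and $Y_t(0)$ are the potential outcomes for the current assignment, then the shift on $Y_t(1)/\rho+Y_t(0)/(1-\rho)$, divided by $n$, is the bias of the Horvitz--Thompson estimator of the average direct effect.
Root-$n$ inference therefore calls for a shift of $o(\sqrt n)$.
Weighting by $g_t$ instead of $\rho$ would remove this bias, but the estimation error would then be a martingale whose variance does not benefit from balance.

Our two assumptions concern the environment under complete randomization only.
Let $\psi:[0,\infty)\to[0,1]$ be nonincreasing.

\begin{assumption}[Forgetting]
\label{ass_forget}
For all integers $t\ge0$ and $m\ge1$ there is an $\F_0$-measurable variable $\Psi_{t,m}$ with $\E_0\Psi_{t,m}\le\psi(m)$ such that
\[
\big|\E_0[U\mid\F_t]-\E_0[U\mid\F_0]\big|\le\Psi_{t,m}\quad\text{a.s.}
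\]
for every $[0,1]$-valued function $U$ of $(S_s,T_s)_{s>t+m}$.
\end{assumption}

\begin{assumption}[Nondegeneracy]
\label{ass_excite}
For an integer $\ell\ge1$, a constant $\kappa\in(0,1/d]$ and all $t\ge0$,
$\E_0\big[\sum_{s=t+1}^{t+\ell}X_sX_s^T\mid\Hh_t\big]\succeq\kappa\ell I$.
\end{assumption}

\begin{example}
Assumption \ref{ass_forget} holds in the following cases.
\begin{enumerate}[label=(\roman*)]
\item The units are i.i.d., with $\psi=0$.
\item All potential states are fixed in $\F_0$, and $S_t$ is an arbitrary function of the previous $k$ assignments, as in \cite{bojinov}. Here $\psi(m)=\mathbb I(m<k)$.
\item The state is a controlled Markov chain, possibly hidden and time-inhomogeneous, whose kernels contract total variation by a factor $\gamma<1$, as in \cite{huwager}. Here $\psi(m)=\gamma^m$.
\end{enumerate}
\end{example}

\subsection{The Trade-off between Balance and Shift}

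Let $\mathcal C_\psi$ be the class of environments satisfying both assumptions.
Define the minimax shift
\[
\mathfrak S_n(B)=\inf\ \sup\ \Big|\E\sum_{t=1}^nW_tY_t\Big|.
\]
The infimum is over procedures with $\max_{t\le n}\E\|\Lambda_t\|^2\le B^2$ throughout $\mathcal C_\psi$.
The supremum is over $\mathcal C_\psi$ and all additional covariates.

\begin{theorem}
\label{thm_main}
There are constants $c,C$, not depending on $\psi$, such that for $C\le B^2\le cn$,
\[
c\,\frac{n\,\psi(CB^2)}{B}\ \le\ \mathfrak S_n(B)\ \le\ C\,\frac{n\,\{\psi(cB^2)+e^{-cB^2}\}}{B}.
\]
If also $B^2\ge C\log n$, the term $e^{-cB^2}$ can be omitted.
\end{theorem}

The two bounds therefore match for every $B$ in this range if $\psi$ decays at most geometrically.
They match for every $\psi$ if $B^2\ge C\log n$.

\begin{corollary}
\label{cor_rates}
Let $B_n^*=\inf\{B:\mathfrak S_n(B)\le\sqrt n\}$.
\begin{enumerate}[label=(\alph*)]
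\item If $\psi(m)=\gamma^m$ with $0<\gamma<1$, then $B_n^*$ has exact order $\sqrt{\log n}$.
\item If $\psi(m)=(1+m)^{-a}$ with $a>0$, then $B_n^*$ has exact order $n^{1/(4a+2)}$.
\item There is a sequence $B_n=o(\sqrt n)$ with $\mathfrak S_n(B_n)=o(\sqrt n)$ if and only if $\psi(m)\to0$.
\end{enumerate}
\end{corollary}

\section{The Shift Problem under Carryover}
\label{sec_shift}

\subsection{Shift of Arbitrary Procedures}

The lower bound already holds when the balanced covariates are i.i.d. and only the additional covariate has carryover.
Let the $X_t$ be i.i.d. with any law $\Gamma$ on the unit ball whose first coordinate $x_t$ is not a.s. zero.
Put $\delta=\min(\rho,1-\rho)^2\,\E x_1^2/9$.

Let $p_0\ge p_1\ge\cdots$ be a probability sequence.
Let $\{D_t\}$ be the stationary Markov chain that moves from $j$ to $j+1$ with probability $p_{j+1}/p_j$, and to $0$ otherwise.
Then $\Pp(D_t=j)=p_j$.
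This chain is independent of the covariates and is not observed.
The state records the last $D_t$ units:
\begin{equation}
S_t=\big(D_t,\ X_t,\ (X_s,T_s)_{t-D_t\le s<t}\big).\label{eq_env}
\end{equation}
Units with $s\le0$ are fictitious i.i.d. draws from $\Gamma\otimes\mathrm{Bernoulli}(\rho)$.

\begin{theorem}
\label{thm_lower}
Let $B\ge1$, $k=\lceil9B^2/\delta\rceil$ and $n\ge18k/\delta$.
There is a function $f$ with $|f|\le1$, depending only on $k$, $\rho$ and $\{p_j\}$, with the following property.
In the environment \eqref{eq_env}, every procedure with $\max_{t\le n}\Pp(\|\Lambda_t\|>B)\le\delta/8$ satisfies
\[
\E\sum_{t=1}^nW_tf(S_t)\ \ge\ \frac\delta4\,n\sqrt k\,p_{k-1}.
\]
\end{theorem}

When $p_j=(1-\gamma)\gamma^j$, the state is a controlled Markov chain that regenerates with probability $1-\gamma$ at each step.

\begin{corollary}
\label{cor_impossible}
Fix $\rho,\gamma\in(0,1)$ and consider this geometric environment.
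\begin{enumerate}[label=(\alph*)]
\item If a procedure has $\Lambda_n=O_P(1)$, then $\liminf_n n^{-1}\E\sum_{t\le n}W_tf(S_t)>0$ for some bounded $f$.
\item If a procedure has $\Lambda_n=o_P(\sqrt{\log n})$, then for some bounded $f$ the shift on $f(S_t)$ is not $O(n^{1-\epsilon})$ for any $\epsilon>0$.
\end{enumerate}
\end{corollary}

\subsection{Shift of Markovian Biased Coins}

For classical biased coins the loss is much larger than Theorem \ref{thm_main} requires, and the previous assignment already exhibits it.

\begin{proposition}
\label{prop_markov}
Let $X_t\equiv1$, $\rho=1/2$ and $g_t=g(\Lambda_{t-1})$ for a function $g$ with values in $(0,1)$.
If $\sup_t\E\Lambda_t^2\le B^2$, then
\[
\lim_{n\to\infty}\frac1n\,\E\sum_{t=2}^nW_tT_{t-1}\le-\frac1{64B^2}.
\]
\end{proposition}

\section{A New Randomization Procedure}
\label{sec_procedure}

The procedure has one tuning parameter, an integer $m\ge1$.
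It also uses the constants
\[
\eta=\frac{\kappa}{8\ell^2},\qquad K=\Big\lceil\frac{2^{17}d}{(v\eta)^2}\Big\rceil,\qquad L=3mdK,\qquad A=\frac{Kv\eta\sqrt m}{8}.
\]

\subsection{New Allocation Function Form}

We first describe a \emph{steering phase}.
It consists of $m$ consecutive units, labelled $j=1,\dots,m$ within the phase.
Its inputs are a coordinate $i\in\{1,\dots,d\}$ and a gain $b\in[-1/4,1/4]$.
Let $\chi(w)=w/\max(1,\|w\|)$, $w_0=\eta m\,e_i$ and $\cE_0=1$, and define
\begin{gather*}
\theta_j=\frac{\chi(w_{j-1})^TX_j}{\sqrt m},\qquad w_j=w_{j-1}-\sqrt m\,\theta_jX_j,\qquad \cE_j=\cE_{j-1}(1+\ii\theta_jW_j),\\
h_j=1+b\Im\cE_j,\qquad \zeta_j=\frac{b\Re\cE_j}{h_j},\qquad R_j=\frac{v\,\zeta_j\,w_j}{\sqrt m}.
\end{gather*}
Unit $j$ is treated with probability
\begin{equation}
g_j=\rho+v\,\zeta_{j-1}\theta_j.\label{eq_alloc}
\end{equation}
The sequences $\theta_j,w_j,\cE_j$ are functions of the units of the phase alone and do not involve $b$.

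\begin{lemma}
\label{lem_phase}
Suppose that the phase follows unit $t_0$ and that $b$ is $\Hh_{t_0}$-measurable.
\begin{enumerate}[label=(\alph*)]
\item We have $|\cE_j|\le2$, $1/2\le h_j\le3/2$, $|\zeta_j|\le1$ and $|g_j-\rho|\le v/\sqrt m$.
The likelihood ratio of the first $j$ units of the phase with respect to complete randomization is $h_j$.
\item We have $R_0=bv\eta\sqrt m\,e_i$ and $\|R_j\|\le v\eta\sqrt m$.
The process $\sum_{r\le j}W_rX_r+R_j$ is an $\F_{t_0+j}$-martingale under $\Pp$, with increments of norm at most $2$.
\item Under Assumption \ref{ass_excite}, $\E[\|R_m\|^2\mid\Hh_{t_0}]\le e^{-2\eta m}$.
\end{enumerate}
\end{lemma}

By (a), the law of the phase is an affine function of $b$.
By (b) and (c), the phase moves the expected imbalance by the \emph{known} vector $R_0$, up to an exponentially small remainder, however the covariates react to treatment.

\subsection{The Procedure}

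It remains to choose the gains.
They must be bounded and should have mean zero.
Truncating the current imbalance would not preserve its mean, because its law need not be symmetric.
We instead read the past noise only as far as a stopping time and leave the rest for later.

\begin{enumerate}
\item Divide the units into \emph{cycles} of length $3m$.
The first $2m$ units of a cycle are completely randomized, and the last $m$ form a steering phase.
\item For $k\ge0$, \emph{epoch} $k$ consists of units $kL+1,\dots,(k+1)L$.
It contains $K$ cycles for each coordinate $i$, in a fixed order.
\item Set $M_0=0$.
Let $M_t-M_{t-1}$ equal $W_tX_t+R_j-R_{j-1}$ at the $j$th unit of a steering phase, and $W_tX_t$ at all other units.
Let $J_t$ be the sum of the remainders $R_m$ of the cycles completed by time $t$.
Put $N_t=M_t-J_t$.
\item Set $\sigma_0=0$ and $u_0=0$. After unit $kL$, for $k\ge1$, compute
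\[
\sigma_k=\min\big\{kL,\ \inf\{t>\sigma_{k-1}:\|N_t-N_{\sigma_{k-1}}\|\ge A\}\big\},\qquad u_k=N_{\sigma_{k-1}}-N_{\sigma_k}.
\]
\item In epoch $k$, give each cycle for coordinate $i$ the gain $b=u_{k,i}/(8A)$.
\end{enumerate}

The increments of $N$ have norm at most $2+v\eta\sqrt m\le A$.
Hence $\|u_k\|\le2A$ and $|b|\le1/4$, so the procedure is well defined.
The vectors $R_0$ of the cycles in epoch $k$ add up to $u_k$.

\subsection{Properties of the Procedure}

\begin{theorem}
\label{thm_upper}
Suppose that Assumptions \ref{ass_forget} and \ref{ass_excite} hold and that $m\ge m_0$.
Put $\epsilon_m=\psi(m)+e^{-\eta m}$.
\begin{enumerate}[label=(\alph*)]
\item The imbalance satisfies $\sup_{t\ge1}\E\|\Lambda_t\|^2\le Cm$.
\item For every additional covariate and every $t$,
$\E\big|\E[W_tY_t\mid\F_0]\big|\le C\epsilon_m/\sqrt m$.
\item If $|F|\le1$ and $F$ is a function of the states and assignments of at most $m$ consecutive units, then
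$\E\big|\E[F\mid\F_0]-\E_0[F\mid\F_0]\big|\le C\epsilon_m$.
\item If $\F_0$ is trivial, $\{(S_t,T_t)\}$ is stationary under $\Pp_0$ and $|f|\le1$, then
\[
\Big|\E\sum_{t=1}^nW_tf(S_t)\Big|\le C\sqrt m+\frac{Cn\psi(m)}{\sqrt m}.
\]
\end{enumerate}
\end{theorem}

Under carryover, a procedure can also alter the law of the states, and hence the estimand.
Part (c) controls this effect as well, including for lagged treatment contrasts.
Part (d) gives $\Lambda_n=O_P(1)$ and a total shift of $O(1)$ in every stationary environment of finite range.
For bounded i.i.d. covariates this recovers the balance and no-shift conclusions of \cite{fangma}.

\begin{remark}
\label{rem_variant}
If Step 3 uses $N_t=M_t$, then (b) and (c) hold with $\epsilon_m=\psi(m)$, and (a) becomes $(\E\|\Lambda_t\|^2)^{1/2}\le C\sqrt m+te^{-\eta m}$.
For carryover of range at most $m$, any $m$ consecutive units then have exactly the same law as under complete randomization.
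\end{remark}

\section{Asymptotic Normality and Inference}
\label{sec_inference}

\begin{assumption}
\label{ass_markov}
Given $\F_t$, the state $S_{t+1}$ has law $Q_{T_t}(S_t,\cdot)$.
The kernel $Q=\rho Q_1+(1-\rho)Q_0$ has an invariant law $\pi$, and $\|Q^jf-\pi f\|_\infty\le C_Q\gamma^j\|f\|_\infty$ for some $\gamma\in(0,1)$, all $j$ and all bounded $f$.
The matrix $\Sigma=\pi(\phi\phi^T)$ is positive definite.
\end{assumption}

The initial law is arbitrary, and the kernels are unknown to the experimenter.
Since the conditional mean in Assumption \ref{ass_excite} is $\ell\Sigma+O(1)$, that assumption holds for suitable $\ell$ and $\kappa$.
We run the procedure with such a pair.

Let $Z_t=z_{T_t}(S_t)$ for bounded functions $z_0,z_1$.
Put $z=\rho z_1+(1-\rho)z_0$ and $\mu=\pi z$.
For example, if $Z_t$ is the Horvitz--Thompson score, then $\mu$ is the long-run direct effect under complete randomization.
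Lagged effects are covered by adding finitely many past units to the state.

For bounded $f$, write $\hat f=\sum_{j\ge0}(Q^jf-\pi f)$, so that $\hat f-Q\hat f=f-\pi f$.
Define
\begin{gather*}
q=z_1-z_0+Q_1\hat z-Q_0\hat z,\qquad \beta=\Sigma^{-1}\pi(\phi q),\qquad q^\perp=q-\beta^T\phi,\\
\omega=v(q^\perp)^2+\rho\{Q_1\hat z^2-(Q_1\hat z)^2\}+(1-\rho)\{Q_0\hat z^2-(Q_0\hat z)^2\},\qquad \sigma^2=\pi\omega .
\end{gather*}
The function $q$ is the effect of one assignment on the present score and all future scores.

\begin{theorem}
\label{thm_clt}
Suppose that Assumption \ref{ass_markov} holds.
Let $m=m_n$ satisfy $m=o(n)$ and $m\ge\max\{1/\eta,\,1/\log(1/\gamma)\}\log n$.
Then the average $\bar Z_n$ of $Z_1,\dots,Z_n$ satisfies
\[
\sqrt n(\bar Z_n-\mu)\xrightarrow{d}\mathcal N(0,\sigma^2).
\]
Under complete randomization, the limit holds with variance $\sigma^2+v\beta^T\Sigma\beta$.

Let $m=o(n')$ and $n'=o(n)$, and let $\bar Z^{(1)},\dots,\bar Z^{(k)}$ be the averages over $k=\lfloor n/n'\rfloor$ consecutive batches of length $n'$.
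Then
\[
\hat\sigma^2=\frac{n'}k\sum_{r=1}^k(\bar Z^{(r)}-\bar Z_n)^2\xrightarrow{\Pp}\sigma^2 .
\]
\end{theorem}

Thus, when $\sigma>0$, the usual normal interval based on $\bar Z_n$ and $\hat\sigma$ has asymptotically exact coverage.
It uses only the scores $Z_t$.
The procedure removes from the variance the whole linear projection of $q$ on the covariates, without estimating $q$.
Any $m$ with $\log n=o(m)$ and $m=o(n)$ works for every $\gamma$.
For i.i.d. units and $Z_t=W_tY_t$, the variance is $v\,\E(Y-\beta^TX)^2$, as in \cite{zhang,taozhang}.

\section{Discussion}
\label{sec_discussion}

Whether balance can be achieved without a shift depends on how long the experiment remembers its assignments.
An imbalance of size $B$ makes a procedure distinguishable from complete randomization within order $B^2$ steps.
Our procedure shows that it need not be distinguishable sooner.

The results have limitations.
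Covariates and scores are bounded, and the procedure needs constants $\ell,\kappa$ for which Assumption \ref{ass_excite} holds.
The constant $K$ was chosen for ease of proof and is far too large for practice, so our claims concern rates only.
For nonstationary environments that forget faster than geometrically, the bounds of Theorem \ref{thm_main} need not match when $B^2=o(\log n)$.
The best constant in front of $\sqrt{\log n}$ and the best dependence on $d$ remain open.

\appendix

\section{Proofs for the Shift Problem}

\subsection{Proof of Theorem \ref{thm_lower}}

We may assume that $p_{k-1}>0$.
For any integer $s$ and $0\le j\le k$, define
\[
\cE_{s,j}=\prod_{t=s+1}^{s+j}\big(1+\ii k^{-1/2}W_tx_t\big).
\]
Then $|\cE_{s,j}|\le(1+1/k)^{k/2}\le2$.
For $j<k$, let $y_{t,j}=-\tfrac12x_t\Im\cE_{t-1-j,j}$.
This is a function of $x_t$ and the $j$ units before $t$, and $|y_{t,j}|\le1$.
Moreover,
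\begin{equation}
W_{s+j+1}\,y_{s+j+1,j}=\tfrac{\sqrt k}2\,\big(\Re\cE_{s,j+1}-\Re\cE_{s,j}\big).\label{eq_telescope}
\end{equation}
Define $f(S_t)=(p_{k-1}/p_{D_t})\,y_{t,D_t}\,\mathbb I(D_t<k)$, so that $|f|\le1$.
Since $\{D_t\}$ is independent of the covariates and the assignments,
\begin{equation}
\E\sum_{t=1}^nW_tf(S_t)=p_{k-1}\sum_{t=1}^n\sum_{j=0}^{k-1}\E[W_ty_{t,j}].\label{eq_double}
\end{equation}

Fix $0\le s\le n-k$.
We have $|\cE_{s,k}|^2\ge1+k^{-1}\sum_{t=s+1}^{s+k}W_t^2x_t^2$, and $\sqrt{1+x}\ge1+x/3$ on $[0,1]$.
Hence $\E|\cE_{s,k}|\ge1+3\delta$.

An argument of $\cE_{s,k}$ is $\vartheta=\sum_{t=s+1}^{s+k}\arctan(k^{-1/2}W_tx_t)$.
From $|\arctan x-x|\le|x|^3/3$ we get
\[
|\vartheta|\le k^{-1/2}\big(\|\Lambda_s\|+\|\Lambda_{s+k}\|+1/3\big).
\]
So $\vartheta^2\le9B^2/k\le\delta$ outside an event of probability at most $\delta/4$.
Since $\Re\cE_{s,k}\ge|\cE_{s,k}|-\min(\vartheta^2,4)$, it follows that $\E\Re\cE_{s,k}\ge1+\delta$.

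Now group the terms of \eqref{eq_double} by $s=t-1-j$, and telescope each group by \eqref{eq_telescope}.
Each of the $n-k+1$ groups with $0\le s\le n-k$ contributes at least $\delta\sqrt k/2$.
There are fewer than $2k$ other groups, and each contributes at least $-2\sqrt k$.
The double sum is thus at least $\sqrt k\{(n-k)\delta/2-4k\}\ge\delta n\sqrt k/4$. \qed

\subsection{Proof of Corollary \ref{cor_impossible}}

In (a), the hypothesis of Theorem \ref{thm_lower} holds for all large $n$ with a fixed $B$.
So $k$ and $f$ do not depend on $n$, and the claim follows.

In (b), the hypothesis holds with some $B=B_n=o(\sqrt{\log n})$.
Then $k=o(\log n)$ and $p_{k-1}=n^{-o(1)}$.
On the Banach space of bounded measurable functions, the functional $f\mapsto\E\sum_{t\le n}W_tf(S_t)$ therefore has norm $n^{1-o(1)}$.
For each integer $r\ge1$, the uniform boundedness principle gives a dense $G_\delta$ set of $f$ whose shift is not $O(n^{1-1/r})$.
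By Baire's theorem these sets have a common element. \qed

\subsection{Proof of Proposition \ref{prop_markov}}

The imbalance is an irreducible birth and death chain on $\frac12\mathbb Z$ whose laws are tight.
It is therefore positive recurrent and reversible.
By Fatou's lemma, its stationary second moment is at most $B^2$.
By the ergodic theorem, the limit in question equals the stationary value of $\E[W_{t+1}T_t]$.
This equals $\E[W_{t+1}W_t]$, because $\E W_{t+1}=0$ under stationarity.

Let $a=g-1/2$.
Under stationarity, $\E[W_{t+1}\mid\F_t]=a(\Lambda_t)$, and reversibility gives $\E[W_t\mid\Lambda_t]=-a(\Lambda_t)$.
Hence $\E[W_{t+1}W_t]=-\E a(\Lambda_t)^2$.
Also
\[
0=\E\Lambda_{t+1}^2-\E\Lambda_t^2=2\E[\Lambda_ta(\Lambda_t)]+1/4.
\]
The Cauchy--Schwarz inequality now gives $\E a(\Lambda_t)^2\ge1/(64B^2)$. \qed

\section{Proofs for the New Randomization Procedure}

\subsection{Proof of Lemma \ref{lem_phase}}

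\textbf{Part (a).}
Since $|\theta_j|\le m^{-1/2}$, we have $|\cE_j|\le\sqrt e<2$, and the other bounds follow.
By \eqref{eq_alloc}, the likelihood ratio of assignment $j$ is $1+\zeta_{j-1}\theta_jW_j$.
This equals $h_j/h_{j-1}$, because $h_j-h_{j-1}=b\,\theta_jW_j\Re\cE_{j-1}$.
The environment's conditional laws are the same under both procedures, so they do not contribute.

\textbf{Part (b).}
Put $r_j=\sqrt m\,\theta_j$.
Then $\|w_j-w_{j-1}\|\le|r_j|\le1$, and expanding the square gives
\begin{equation}
\|w_j\|^2\le\|w_{j-1}\|^2-\max(1,\|w_{j-1}\|)\,r_j^2.\label{eq_descent}
\end{equation}
Thus $\|w_j\|\le\eta m$ and $\|R_j\|\le v\eta\sqrt m$.

Let $U_j=\sum_{r\le j}W_rX_r$.
Both $\theta_j$ and $w_j$ are known before assignment $j$, so
\begin{align*}
\E_0\big[\cE_j(U_j+\ii vw_j/\sqrt m)\mid\G_{t_0+j}\big]
&=\cE_{j-1}\big(U_{j-1}+\ii v\theta_jX_j+\ii vw_j/\sqrt m\big)\\
&=\cE_{j-1}\big(U_{j-1}+\ii vw_{j-1}/\sqrt m\big).
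\end{align*}
It follows that
\[
h_j(U_j+R_j)=U_j+b\Im\{\cE_j(U_j+\ii vw_j/\sqrt m)\}
\]
is a $\Pp_0$-martingale.
By (a), $U_j+R_j$ is then a $\Pp$-martingale.

Finally, $|\cE_j-\cE_{j-1}|\le2/\sqrt m$ and $|h_j-h_{j-1}|\le1/(2\sqrt m)$, which give
\begin{equation}
|\zeta_j-\zeta_{j-1}|\le2/\sqrt m.\label{eq_zeta}
\end{equation}
Hence $\|R_j-R_{j-1}\|\le v(2\eta+1)\le1$.

\textbf{Part (c).}
Let $V(w)=\|w\|^2$ for $\|w\|\le1$, and $V(w)=e^{2(\|w\|-1)}$ otherwise.
Then $V(w)\ge\|w\|^2$, and $\log V$ is an increasing concave function of $\|w\|^2$.
By \eqref{eq_descent} and concavity,
\[
V(w_j)\le V(w_{j-1})\exp\{-r_j^2/\|\chi(w_{j-1})\|^2\}\qquad\text{if }w_{j-1}\ne0.
\]
The sequence stays at $0$ if it reaches $0$.

Consider the $\ell$ steps after an index $j_0$ with $w_{j_0}\neq0$, and write $\chi_0=\chi(w_{j_0})$.
All sums below run over these steps.
Since $\chi$ is $1$-Lipschitz, $|\chi_0^TX_j|\le\sum|r_{j'}|$ for each of them.
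Therefore $\sum(\chi_0^TX_j)^2\le\ell^2\sum r_j^2$.
As $\|\chi(w_j)\|$ is nonincreasing, we obtain
\[
V(w_{j_0+\ell})\le V(w_{j_0})e^{-\alpha},\qquad \alpha=\frac{\sum(\chi_0^TX_j)^2}{\ell^2\|\chi_0\|^2}\in[0,1].
\]
Assumption \ref{ass_excite} gives $\E_0[\alpha\mid\Hh_{t_0+j_0}]\ge\kappa/\ell$, and $e^{-\alpha}\le1-\alpha/2$.
Iterating, and using $V(w_0)\le e^{2\eta m}$,
\begin{equation}
\E_0[\|w_m\|^2\mid\Hh_{t_0}]\le e^{2\eta m}\Big(1-\frac\kappa{2\ell}\Big)^{\lfloor m/\ell\rfloor}\le2e^{-2\eta m}.\label{eq_wm}
\end{equation}
All likelihood ratios are adapted to $\{\Hh_t\}$, and $h_m\le3/2$.
Since $\|R_m\|\le v\|w_m\|$, the claim follows. \qed

\subsection{The Lag and the Mean of the Gains}

By Lemma \ref{lem_phase}, $M$ is a martingale with increments of norm at most $2$, for both $\{\F_t\}$ and $\{\Hh_t\}$.
Each $\sigma_k$ is a bounded stopping time for both filtrations.
Let $\lambda_k=kL-\sigma_k$ be the lag.

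\begin{lemma}
\label{lem_lag}
Under Assumption \ref{ass_excite}, for $m\ge m_0$ and all $k$,
\[
\E e^{\lambda_k/L}\le3\qquad\text{and}\qquad\E\big\|\E[u_k\mid\F_0]\big\|\le Ce^{-\eta m}.
\]
\end{lemma}

\begin{proof}
The case $k=0$ is trivial.
For $k\ge1$, write $\sigma=\sigma_{k-1}$ and $\tau=\inf\{j\ge1:\|N_{\sigma+j}-N_\sigma\|\ge A\}$.
Then $\lambda_k=(\lambda_{k-1}+L-\tau)^+$.

Condition on $\Hh_\sigma$.
By Doob's inequality, the probability that $\max_{j\le2L}\|M_{\sigma+j}-M_\sigma\|\ge A/2$ is at most
\[
\frac{32L}{A^2}=\frac{6144\,d}{Kv^2\eta^2}\le\frac1{20}.
\]
The cycle in progress at time $\sigma$ changes $J$ by at most $v\eta\sqrt m\le A/4$.
At most $2dK$ later cycles are completed by time $\sigma+2L$.
By Lemma \ref{lem_phase}(c) and Markov's inequality, the norms of their remainders add up to $A/4$ or more with probability at most $8dKe^{-\eta m}/A$.
This is at most $1/20$ for $m\ge m_0$.

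Thus $\Pp(\tau\le2L\mid\Hh_\sigma)\le1/10$, and
\[
\E e^{\lambda_k/L}\le1+\Big(\frac e{10}+\frac1e\Big)\E e^{\lambda_{k-1}/L}\le1+\frac23\,\E e^{\lambda_{k-1}/L}.
\]
The first claim follows by induction.

By optional stopping, $\E[u_k\mid\F_0]=\E[J_{\sigma_k}-J_{\sigma_{k-1}}\mid\F_0]$.
A cycle ending at time $t\le kL$ enters this difference only if $\sigma_{k-1}<t$.
By the first claim, this event has probability at most $3e^{-(k-1)+t/L}$.
By the Cauchy--Schwarz inequality and Lemma \ref{lem_phase}(c), the expected norm of that cycle's contribution is at most $\sqrt3\,e^{-\eta m}e^{-(k-1)/2+t/(2L)}$.
There are $dK$ cycles per epoch, so these bounds sum to at most $Ce^{-\eta m}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_upper}}

\textbf{Part (a).}
By Step 3, $\Lambda_t-N_t$ is the sum of the vectors $R_0$ of the completed cycles, plus $R_0-R_j$ if a steering phase is in progress at its $j$th unit.
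Also $u_0+\dots+u_k=-N_{\sigma_k}$.
Let $t$ lie in epoch $k$.
The vectors $R_0$ of the uncompleted cycles of this epoch have a sum of norm at most $\|u_k\|\le2A$, and $\|R_0-R_j\|\le A$.
Hence
\begin{equation}
\|\Lambda_t\|\le\|N_t-N_{\sigma_k}\|+3A.\label{eq_ledger}
\end{equation}
Since $t-\sigma_k\le L+\lambda_k$,
\[
\E\|M_t-M_{\sigma_k}\|^2\le4(L+\E\lambda_k),\qquad
\|J_t-J_{\sigma_k}\|\le v\eta\sqrt m\Big(1+\frac{L+\lambda_k}{3m}\Big).
\]
Lemma \ref{lem_lag} now gives $\E\|\Lambda_t\|^2\le Cm$.

\textbf{Part (b).}
Outside the steering phases, $\E[W_tY_t\mid\G_t]=0$.
Let $t$ be the $j$th steering unit of a cycle that consists of units $s+1,\dots,s+3m$.
The gain $b$ of this cycle is $\Hh_s$-measurable.
By Lemma \ref{lem_phase}(a),
\begin{equation}
\E[W_tY_t\mid\F_s]=\E_0[h_jW_tY_t\mid\F_s]=b\,\E_0[U\mid\F_s],\qquad U=v\,\theta_j\Re(\cE_{j-1})\,Y_t.\label{eq_linear}
\end{equation}
The variable $U$ is a function of the units after $s+2m$, and $|U|\le1/\sqrt m$.
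Note that $\Pp$ and $\Pp_0$ agree on $\F_0$ and are equivalent on $\F_s$.
By Assumption \ref{ass_forget}, replacing $\E_0[U\mid\F_s]$ with $\E_0[U\mid\F_0]$ causes an error of at most $2\Psi_{s,m}/\sqrt m$.
Therefore
\[
\big|\E[W_tY_t\mid\F_0]\big|\le\frac{|\E[b\mid\F_0]|+\Psi_{s,m}}{\sqrt m}.
\]
Take expectations and apply Lemma \ref{lem_lag}.

\textbf{Part (c).}
Let $t$ be the last unit on which $F$ depends.
If no steering phase has begun by time $t$, the two laws agree.
Otherwise consider the last cycle whose steering phase has begun, and let it consist of units $s+1,\dots,s+3m$.
Then $t>s+2m$, so $F$ depends only on units after $s+m$.
With $j=\min(m,t-s-2m)$,
\[
\E[F\mid\F_s]=\E_0[F\mid\F_s]+b\,\E_0[F\Im\cE_j\mid\F_s].
\]
Applying Assumption \ref{ass_forget} to both terms gives
\[
\big|\E[F\mid\F_0]-\E_0[F\mid\F_0]\big|\le3\Psi_{s,m}+2|\E[b\mid\F_0]|.
\]
Lemma \ref{lem_lag} again completes the proof.

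\textbf{Part (d).}
Here we use the invertibility argument of \cite{fangma}.
By stationarity, $\E_0U$ in \eqref{eq_linear} depends only on $f$, $j$ and the coordinate $i$.
Summing \eqref{eq_linear} over epoch $k$ gives
\[
\E\sum_{t\in\text{epoch }k}W_tf(S_t)=c_f^T\,\E u_k+O(\sqrt m\,\psi(m)),
\]
where
\[
c_{f,i}=\frac1{\eta\sqrt m}\sum_{j=1}^m\E_0[\theta_j\Re(\cE_{j-1})f(S_j)]
\]
is computed in a phase for coordinate $i$.
We have $|c_{f,i}|\le2/\eta$.

Apply this to each component of $\phi$ and sum over epochs.
We obtain
\[
\E\Lambda_{kL}=\Phi\sum_{k'<k}\E u_{k'}+O(k\sqrt m\,\psi(m)),
\]
where the $i$th column of the matrix $\Phi$ is
\[
\frac1{\eta m}\sum_{j=1}^m\E_0[\Re(\cE_{j-1})(w_{j-1}-w_j)]=e_i-\frac{\E_0[\Re(\cE_m)w_m]}{\eta m}.
\]
The equality holds because $\E_0[\Re(\cE_j)w_j]=\E_0[\Re(\cE_{j-1})w_j]$.
By \eqref{eq_wm}, $\Phi^{-1}$ exists and has operator norm at most $2$ for $m\ge m_0$.
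Part (a) then gives
\[
\Big\|\sum_{k'<k}\E u_{k'}\Big\|\le C\sqrt m+Ck\sqrt m\,\psi(m).
\]
Take $k=\lfloor n/L\rfloor$.
The remaining units contribute at most $Lv/\sqrt m\le C\sqrt m$ to the shift. \qed

\subsection{Proof of Remark \ref{rem_variant}}

With $N=M$, optional stopping gives $\E[u_k\mid\F_0]=0$.
So the term $e^{-\eta m}$ disappears from the proofs of (b) and (c).
The bound on the lag holds as before, with the remainders omitted.
The right side of \eqref{eq_ledger} gains the term $\|J_t\|$, whose $L^2$ norm is at most $te^{-\eta m}$ by Lemma \ref{lem_phase}(c). \qed

\section{Proofs for the Trade-off}

\subsection{Proof of Theorem \ref{thm_main}}

For the upper bound, use Theorem \ref{thm_upper}(a) and (b) with $m=\lfloor B^2/C'\rfloor$, where $C'$ is a large constant.
If $B^2\ge C\log n$, then $ne^{-\eta m}\le1$, and we may use the variant in Remark \ref{rem_variant} instead.

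For the lower bound, let $\Gamma$ be uniform on $\{e_1,\dots,e_d\}$.
Then Assumption \ref{ass_excite} holds, since $\kappa\le1/d$.
By Chebyshev's inequality, any admissible procedure satisfies the hypothesis of Theorem \ref{thm_lower} with $B\sqrt{8/\delta}$ in place of $B$.
The corresponding $k$ satisfies $k\le CB^2$ and $n\ge18k/\delta$.
Choose
\[
p_1=\dots=p_{k-1}=\psi(k)/k,\qquad p_0=1-(k-1)\psi(k)/k .
\]

To check Assumption \ref{ass_forget}, let $\F_0$ be generated by $\{D_t\}$ and the fictitious units.
The sequence $s-D_s$ is nondecreasing.
So on the event $\{D_{t+m+1}\le m\}$, the states after time $t+m$ involve only units after time $t$.
Under $\Pp_0$ these units are independent of $\F_t$.
We may thus take $\Psi_{t,m}=\mathbb I(D_{t+m+1}>m)$, whose mean is at most $\psi(k)\mathbb I(m<k)\le\psi(m)$.

Theorem \ref{thm_lower} now gives a shift of at least $\delta n\psi(k)/(4\sqrt k)\ge cn\psi(CB^2)/B$. \qed

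\subsection{Proof of Corollary \ref{cor_rates}}

The function $\mathfrak S_n$ is nonincreasing in $B$, so (a) and (b) follow by substituting $\psi$ in Theorem \ref{thm_main}.
For (c), suppose first that $\psi(m)\to0$.
Take $B_n=\epsilon_n\sqrt n$, where $\epsilon_n\to0$ so slowly that $B_n^2\ge C\log n$ and $\psi(c\epsilon_n^2n)/\epsilon_n\to0$.
Then $\mathfrak S_n(B_n)=o(\sqrt n)$.
If instead $\inf\psi>0$, the lower bound gives $\mathfrak S_n(B_n)/\sqrt n\to\infty$ whenever $B_n=o(\sqrt n)$. \qed

\section{Central Limit Theorem}

In this appendix, constants may also depend on the environment and on $z_0,z_1$.
Put $a_t=g_t-\rho$, so that $|a_t|\le m^{-1/2}$.
For bounded $f$, the Poisson equation gives
\begin{equation}
f(S_t)-\pi f=\hat f(S_t)-\hat f(S_{t+1})+\big\{\hat f(S_{t+1})-\E[\hat f(S_{t+1})\mid\G_t]\big\}+a_t(Q_1\hat f-Q_0\hat f)(S_t).\label{eq_poisson}
\end{equation}
The term in braces is a bounded martingale difference.

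For $a\in\{0,1\}$ we also have $z_a-\mu+Q_a\hat z=\hat z+(a-\rho)q$.
Hence
\begin{equation}
Z_t-\mu=\xi_t+a_tq^\perp(S_t)+\beta^TW_tX_t+\hat z(S_t)-\hat z(S_{t+1}),\label{eq_decomp}
\end{equation}
where
\[
\xi_t=(T_t-g_t)q^\perp(S_t)+\hat z(S_{t+1})-Q_{T_t}\hat z(S_t).
\]
The variable $\xi_t$ is bounded and $\G_{t+1}$-measurable.
It satisfies $\E[\xi_t\mid\G_t]=0$ and $\E[\xi_t^2\mid\G_t]=\omega(S_t)+O(m^{-1/2})$.

\subsection{Martingale Approximation}

\begin{lemma}
\label{lem_approx}
Under the conditions of Theorem \ref{thm_clt}, for large $n$ and every interval $I\subset\{1,\dots,n\}$ of length $n'$,
\[
\E\Big\{\sum_{t\in I}(Z_t-\mu-\xi_t)\Big\}^2\le C\Big(m+\frac{n'}m\Big).
\]
\end{lemma}

\begin{proof}
The proof of Theorem \ref{thm_upper}(a) uses only Assumption \ref{ass_excite}.
By that result and \eqref{eq_decomp}, it suffices to bound $\sum_{t\in I}a_tq^\perp(S_t)$.

\textbf{One cycle.}
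Consider a cycle for coordinate $i$ that follows unit $s$.
Its contribution is
\[
\Delta=\frac v{\sqrt m}\sum_{j=1}^mc_{j-1}^T\,y(S_j),\qquad c_j=\zeta_j\chi(w_j),\qquad y=\phi\,q^\perp,
\]
where $j$ labels the units of the steering phase.
By the definition of $\beta$, we have $\pi y=0$.

We claim that the weights $c_j$ vary slowly.
Note that $\|\chi(w')-\chi(w)\|\le2\|w'-w\|/\max(1,\|w\|)$.
By \eqref{eq_descent},
\[
\sum_{j=1}^m\|\chi(w_j)-\chi(w_{j-1})\|^2\le4\sum_{j=1}^m\frac{\|w_{j-1}\|^2-\|w_j\|^2}{\max(1,\|w_{j-1}\|)^3}\le4\int_0^\infty\frac{dx}{\max(1,x)^{3/2}}=12 .
\]
Together with \eqref{eq_zeta} and the Cauchy--Schwarz inequality, this gives $\sum_j\|c_j-c_{j-1}\|\le C\sqrt m$.
Also $\|c_j\|\le1$, and $c_{j-1}$ is known before unit $j$ arrives.

Insert \eqref{eq_poisson} for $y$ into $\sum_jc_{j-1}^Ty(S_j)$.
The telescoping part is $O(\sqrt m)$ by summation by parts.
The martingale part has conditional second moment $O(m)$.
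The last part is $O(\sqrt m)$.
Therefore
\begin{equation}
\E[\Delta^2\mid\F_s]\le C,\label{eq_delta}
\end{equation}
for any gain and any law of the first state of the phase.

Under $\Pp_0$, the law of that first state given $\F_s$ is within $C\gamma^m$ of $\pi$ in total variation.
So \eqref{eq_linear}, with $Y_t=q^\perp(S_t)$, gives
\[
\E[\Delta\mid\F_s]=b\,\nu_i+O(\sqrt m\,\gamma^m).
\]
Here $\nu_i$ is the deterministic number for which a phase started from $\pi$ has $\E\Delta=b\nu_i$.
Taking $b=1/4$ in \eqref{eq_delta} shows that $|\nu_i|\le C$.

\textbf{Summing the cycles.}
Let $k_1,\dots,k_2$ be the epochs with positive index that are contained in $I$, if there are any.
The other units of $I$ number at most $3L$, and they contribute $O(\sqrt m)$.

Over the cycles of these epochs, the variables $\Delta-\E[\Delta\mid\F_s]$ are orthogonal.
Their sum has second moment at most $Cn'/m$.
The error terms $O(\sqrt m\,\gamma^m)$ sum to $O(n\gamma^m)=O(1)$.
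With $\nu=(\nu_1,\dots,\nu_d)^T$, the terms $b\nu_i$ sum to
\[
\frac{K}{8A}\,\nu^T\sum_{k=k_1}^{k_2}u_k=\frac{\nu^T(N_{\sigma_{k_1-1}}-N_{\sigma_{k_2}})}{v\eta\sqrt m}.
\]
By Lemma \ref{lem_lag},
\[
\E\|M_{\sigma_{k_2}}-M_{\sigma_{k_1-1}}\|^2\le4(n'+\E\lambda_{k_1-1})\le C(n'+m).
\]
The corresponding increment of $J$ has $L^2$ norm at most $ne^{-\eta m}\le1$.
Combining these bounds proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm_clt}}

Apply \eqref{eq_poisson} with $f=\omega$.
Since $m\to\infty$, we get $n^{-1}\sum_{t\le n}\E[\xi_t^2\mid\G_t]\to\sigma^2$ in probability.
An array of uniformly bounded martingale differences, scaled by $n^{-1/2}$, has an asymptotically normal sum when its averaged conditional variances converge in probability to a constant (\cite{hall}, Corollary 3.1 and the remarks following it).
Hence $n^{-1/2}\sum_{t\le n}\xi_t\to\mathcal N(0,\sigma^2)$ in distribution.
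Lemma \ref{lem_approx} with $n'=n$ transfers this limit to $\sqrt n(\bar Z_n-\mu)$.

Under complete randomization $a_t=0$.
The same decomposition, with $q$ in place of $q^\perp$ and without the term $\beta^TW_tX_t$, gives the variance
\[
\sigma^2+v\{\pi(q^2)-\pi((q^\perp)^2)\}=\sigma^2+v\beta^T\Sigma\beta.
\]

For the variance estimator, let $\Xi_r$ be the sum of $\xi_t$ over batch $r$.
By Lemma \ref{lem_approx}, and since $n'(\bar Z_n-\mu)^2=o_P(1)$,
\[
\frac1k\sum_{r=1}^k\Big\{\sqrt{n'}\,(\bar Z^{(r)}-\bar Z_n)-\frac{\Xi_r}{\sqrt{n'}}\Big\}^2\xrightarrow{\Pp}0 .
\]
It remains to show that $(kn')^{-1}\sum_r\Xi_r^2\to\sigma^2$ in probability.
Expand the squares.
The diagonal terms give $(kn')^{-1}\sum_t\xi_t^2$, which converges to $\sigma^2$ because the differences $\xi_t^2-\E[\xi_t^2\mid\G_t]$ are bounded and orthogonal.
The cross terms form a sum of $kn'$ martingale differences, each with second moment $O(n')$, divided by $kn'$.
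Their variance is $O(1/k)$, which tends to zero. \qed

\end{document}
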